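\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\LL{\mathrm{L}}
\def\E{\mathrm{E}}
\def\CC{\mathrm{C}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}

\title{Linear-quadratic optimal sampled-data control problems: a short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a finite-horizon linear-quadratic problem with continuous data, positive-semidefinite state weights, a positive-definite control weight, free final state and unconstrained control values. Bourdin and Tr\'elat proved that its optimal sampled-data controls converge pointwise to its optimal permanent control when the largest sampling period tends to zero. We give a short proof of this theorem. The error is orthogonal to all sampled-data controls for a scalar product defined by the cost, and one test function turns this orthogonality into a pointwise bound. No maximum principle, weak compactness or convergence of costates is needed. The proof shows that, on every partition, the uniform error is comparable to the largest oscillation of the optimal permanent control on a sampling interval. We also recover the closed-loop formula of Bourdin and Tr\'elat by a classical completion of squares.
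\end{abstract}

\section{Introduction}\label{secintro}

In classical optimal control theory the control is \textit{permanent}: it may change at every instant (see, e.g., \cite{lee}). A digital device produces instead a \textit{sampled-data control}, which is held constant between prescribed \textit{sampling times} while the state evolves continuously. One expects the two models to have nearly the same optimal control when the sampling is fine.

For Linear-Quadratic Optimal Control Problems (in short, LQOCPs) this was established by Bourdin and Tr\'elat in \cite{BT}. We work in their setting, recalled in Section~\ref{secprelim}. The horizon is finite, the final state and the control values are free, the data are continuous in time, the state weights are positive-semidefinite and the control weight is positive-definite. The problem may be nonautonomous and nonhomogeneous, and the partitions are arbitrary.

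The proof in \cite{BT} expresses each of the two optimal controls through its costate, by means of the Pontryagin Maximum Principle (in short, PMP) and of its sampled-data version \cite{BTpmp}. A compactness argument gives weak convergence of the controls. An equicontinuity lemma and the Gronwall lemma then give uniform convergence of the states and of the costates, which allows one to pass to the limit in the optimality conditions. The later extension to constrained nonlinear problems also reaches the controls through the costates (see \cite[Theorem~1 and Remark~4]{BTnonlinear}). Related results are the convergence of the Riccati matrices \cite{BTriccati} and $\LL^2$ error estimates for the heat equation \cite{TWZ}.

This paper gives self-contained proofs of the two theorems of \cite{BT}.
\begin{enumerate}
\item Our main concern is the convergence result \cite[Theorem~1]{BT}, which we prove with an explicit error estimate (Theorem~\ref{thmconv} in Section~\ref{secconv}). Up to a constant, the cost is a squared distance to the optimal permanent control, so the optimal sampled-data control is an orthogonal projection. The proof then has two steps.
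\begin{enumerate}
\item A projection is a best approximation. Hence the error is small in $\LL^2$.
\item The error is orthogonal to the control obtained by holding its own value at a time $t$ over the sampling interval that contains $t$. This bounds the error at $t$.
\end{enumerate}
The same bound gives almost everywhere convergence under the integrability assumptions of \cite[Remark~6]{BT}, with the condition $B\in\LL^\ell$, $\ell>2$, on the control matrix relaxed to $B\in\LL^2$ (Proposition~\ref{propmeas}).
\item For completeness, we derive the closed-loop formula \cite[Theorem~2]{BT} from one telescoping sum (Theorem~\ref{thmriccati} in Section~\ref{secriccati}). Here the method is not new. The reduction to discrete time goes back to \cite{kalman} (see also \cite{bini}), and completion of squares is standard (see, e.g., \cite[Chapter~8]{astrom}).
\end{enumerate}

The projection property and Step~(a) are the usual argument for the Ritz method, known as C\'ea's lemma \cite{cea}; for Ritz methods in optimal control, see \cite{bosarge,sirisena}. Step~(b) is close in spirit to the way uniform estimates are obtained for Galerkin approximations of integral equations of the second kind (see, e.g., \cite{atkinson,graham}) and of elliptic control problems (see, e.g., \cite{meyer}). In our setting, that approach would write the sampled-data optimality system, estimate its costate uniformly, and bound a weighted averaging operator in the uniform norm. The simplification offered here is to replace these three tasks by one test of the orthogonality relation. The sampled-data costate is never introduced. The permanent one serves only to show that the limit is continuous.

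\section{Uniform convergence of optimal sampled-data controls}\label{secconv}

Fix positive integers $m$, $n$ and real numbers $a<b$. We write $\langle\cdot,\cdot\rangle$ for Euclidean scalar products, $|\cdot|$ for Euclidean norms and induced matrix norms, and $\|\cdot\|_r$ for the $\LL^r$ norm of a vector or matrix function on $[a,b]$. The space of controls is $\LL^2:=\LL^2([a,b],\R^m)$. The variable of integration is omitted when it is clear.

\subsection{Preliminaries on the cost}\label{secprelim}

For $u\in\LL^2$, let $q(\cdot,u):[a,b]\to\R^n$ be the absolutely continuous solution of
$$ \dot q(t)=A(t)q(t)+B(t)u(t)+\omega(t),\qquad q(a)=q_a. $$
With $q=q(\cdot,u)$, the cost of $u$ is
\begin{multline*}
\CC(u):=\frac12\big\langle S(q(b)-q_b),q(b)-q_b\big\rangle\\
+\frac12\int_a^b\Big(\big\langle W(q-x),q-x\big\rangle+\big\langle R(u-v),u-v\big\rangle\Big).
\end{multline*}
Here $q_a,q_b\in\R^n$ and $S\in\R^{n,n}$ are fixed, while $A(t),W(t)\in\R^{n,n}$, $B(t)\in\R^{n,m}$, $R(t)\in\R^{m,m}$, $\omega(t),x(t)\in\R^n$ and $v(t)\in\R^m$ depend on time. Only the symmetric parts of $S$, $W$, $R$ affect the cost, so we take these matrices symmetric. Except in Proposition~\ref{propmeas}, we make the assumption of \cite{BT}:
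\begin{itemize}
\item[(H)] $A$, $B$, $W$, $R$, $\omega$, $x$, $v$ are continuous on $[a,b]$; for every $t$, the matrices $S$ and $W(t)$ are positive-semidefinite and $R(t)$ is positive-definite.
\end{itemize}
Let $c>0$ be the minimum of $\langle R(t)z,z\rangle$ over $t\in[a,b]$ and $|z|=1$.

Let $Z(t,s)$ be the state-transition matrix of $A$, which is continuous on $[a,b]^2$. By the Duhamel formula,
\begin{equation}\label{eqy}
q(\cdot,u+w)=q(\cdot,u)+y_w,\qquad y_w(t):=\int_a^tZ(t,s)B(s)w(s)\,ds.
\end{equation}
The quadratic part of the cost is described by two symmetric bilinear forms on $\LL^2$:
\begin{align*}
k(u,w)&:=\langle Sy_u(b),y_w(b)\rangle+\int_a^b\langle Wy_u,y_w\rangle,\\
[u,w]&:=\int_a^b\langle Ru,w\rangle+k(u,w).
\end{align*}
Since $\|y_w\|_\infty\le\max|Z|\,\|Bw\|_1$, we have
\begin{equation}\label{eqk}
|k(u,w)|\le\mu\,\|Bu\|_1\|Bw\|_1,\qquad\mu:=\big(|S|+\|W\|_1\big)\max|Z|^2.
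\end{equation}
Since $k(u,u)\ge0$ and $\|Bu\|_1\le\|B\|_2\|u\|_2$, we get
\begin{equation}\label{eqequiv}
c\,\|u\|_2^2\le[u,u]\le\Lambda\|u\|_2^2,\qquad\Lambda:=\|R\|_\infty+\mu\|B\|_2^2.
\end{equation}
Thus $\LL^2$ is a Hilbert space for the scalar product $[\cdot,\cdot]$. The following classical facts are proved in a few lines in Section~\ref{secproofprop}.

\begin{proposition}\label{propsquare}
Under {\rm(H)}, there is $u^*\in\LL^2$ such that
\begin{equation}\label{eqsquare}
\CC(u)=\CC(u^*)+\tfrac12[u-u^*,u-u^*]\qquad\text{for all }u\in\LL^2.
\end{equation}
Moreover $u^*$ has a representative that is continuous on $[a,b]$.
\end{proposition}

By \eqref{eqsquare}, $u^*$ is the unique minimizer of $\CC$ on $\LL^2$, that is, the \textit{optimal permanent control}. Under (H) we identify it with its continuous representative.

\subsection{Convergence theorem}\label{secthm}

Consider a partition $a=s_0<\dots<s_N=b$, and set $I_i:=[s_i,s_{i+1})$, $h_i:=s_{i+1}-s_i$, $h:=(h_0,\dots,h_{N-1})$ and $\|h\|:=\max_ih_i$. The sampled-data controls form the finite-dimensional space $\E_h\subset\LL^2$ of functions $[a,b)\to\R^m$ that are constant on each $I_i$.

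By \eqref{eqsquare}, $\CC$ has a unique minimizer $u_h^*$ on $\E_h$, namely the orthogonal projection of $u^*$ onto $\E_h$ for $[\cdot,\cdot]$. This is the \textit{optimal sampled-data control}. We compare its distance to $u^*$ with the oscillation
$$ \delta_h:=\max_i\,\sup_{s,t\in I_i}|u^*(s)-u^*(t)|. $$

\begin{theorem}\label{thmconv}
Under {\rm(H)}, there is a constant $\kappa$ such that, for every partition,
$$ \tfrac12\,\delta_h\le\sup_{t\in[a,b)}|u_h^*(t)-u^*(t)|\le\kappa\,\delta_h. $$
In particular $u_h^*$ converges to $u^*$ uniformly, hence pointwise, on $[a,b)$ as $\|h\|\to0$.
\end{theorem}

\begin{proof}
Set $e:=u_h^*-u^*$. For every $w\in\E_h$, the projection property and \eqref{eqequiv} give
\begin{equation}\label{eqcea}
c\,\|e\|_2^2\le[e,e]\le[w-u^*,w-u^*]\le\Lambda\|w-u^*\|_2^2.
\end{equation}
The choice $w=\sum_iu^*(s_i)\mathbf 1_{I_i}$ yields $\|e\|_2\le\sqrt{\Lambda(b-a)/c}\;\delta_h$.

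Now fix $i$ and $t\in I_i$. Since $u_h^*$ is constant on $I_i$,
\begin{equation}\label{eqhold}
e(t)=e(s)+u^*(s)-u^*(t)\qquad\text{for all }s\in I_i.
\end{equation}
The control $\varphi:=e(t)\mathbf 1_{I_i}$ belongs to $\E_h$. Hence $[e,\varphi]=0$, which reads $\int_{I_i}\langle R(s)e(s),e(t)\rangle\,ds=-k(e,\varphi)$. With \eqref{eqhold}, this gives
\begin{align*}
c\,h_i|e(t)|^2&\le\int_{I_i}\langle R(s)e(t),e(t)\rangle\,ds\\
&=\int_{I_i}\big\langle R(s)\big(u^*(s)-u^*(t)\big),e(t)\big\rangle\,ds-k(e,\varphi).
\end{align*}
By \eqref{eqk}, $|k(e,\varphi)|\le\mu\|B\|_2\|e\|_2\,|e(t)|\int_{I_i}|B|$. Dividing by $h_i|e(t)|$, we obtain
\begin{equation}\label{eqkey}
c\,|e(t)|\le\frac{\|R\|_\infty}{h_i}\int_{I_i}|u^*(s)-u^*(t)|\,ds+\frac{\mu\|B\|_2\|e\|_2}{h_i}\int_{I_i}|B(s)|\,ds,
\end{equation}
which also holds if $e(t)=0$. The right-hand side is at most $\|R\|_\infty\delta_h+\mu\|B\|_2\|B\|_\infty\|e\|_2$. This proves the upper bound, with
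$$ \kappa:=\frac1c\Big(\|R\|_\infty+\mu\|B\|_2\|B\|_\infty\sqrt{\Lambda(b-a)/c}\Big). $$
The lower bound follows from \eqref{eqhold} and the triangle inequality. Finally, $\delta_h\to0$ as $\|h\|\to0$ because $u^*$ is uniformly continuous.
\end{proof}

\begin{remark}
What matters in \eqref{eqk} is the $\LL^1$ norm. It makes the bound on $k(e,\varphi)$ proportional to $h_i$, like the other terms. The length $h_i$ therefore cancels, and no condition on the ratios of the sampling periods is needed.
\end{remark}

\begin{remark}\label{remcost}
By \eqref{eqsquare}, \eqref{eqequiv} and \eqref{eqy},
$$ 0\le\CC(u_h^*)-\CC(u^*)\le\tfrac{\Lambda}{2}\|e\|_2^2,\qquad\|q(\cdot,u_h^*)-q(\cdot,u^*)\|_\infty\le\max|Z|\,\|B\|_2\|e\|_2. $$
Under (H) the costs thus converge at rate $O(\delta_h^2)$ and the states at rate $O(\delta_h)$. Together with $\|e\|_2\to0$, this contains \cite[Remark~5]{BT}.
\end{remark}

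\begin{remark}
The example computed numerically in \cite[Section~3.3]{BT} is $\dot q=\frac12q+u$, $q(0)=1$, with cost $\int_0^1(q^2+\frac12u^2)$. Its optimal permanent control is $u^*(t)=2(\exp(3t/2)-\exp(3-3t/2))/(2+\exp 3)$, whose derivative lies between $1$ and $3$ on $[0,1]$. Hence $\|h\|\le\delta_h\le3\|h\|$, and the uniform error is exactly of order $\|h\|$.
\end{remark}

Inequality \eqref{eqkey} does not rely on the continuity of the data. It leads to the next result, proved in Section~\ref{secproofmeas}.

\begin{proposition}\label{propmeas}
Replace {\rm(H)} by the following assumptions, the matrices $S$, $W$, $R$ still being symmetric:
\begin{itemize}
\item[-] $A$, $W$, $\omega$, $x$, $Wx$ and $\langle Wx,x\rangle$ are integrable, $B$ and $v$ are square-integrable, and $R$ is measurable and essentially bounded;
\item[-] for some $c>0$ and almost every $t$, the matrices $S$, $W(t)$ and $R(t)-c\,\mathrm{Id}_m$ are positive-semidefinite.
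\end{itemize}
Then $\CC$ has unique minimizers $u^*$ on $\LL^2$ and $u_h^*$ on $\E_h$. As $\|h\|\to0$, we have $u_h^*\to u^*$ in $\LL^2$, the costs converge and the states converge uniformly. Moreover $u_h^*(t)\to u^*(t)$ at every common Lebesgue point $t\in(a,b)$ of $u^*$ and $B$, hence outside a null set that does not depend on the partitions.
\end{proposition}

\section{Riccati recursion for optimal sampled-data controls}\label{secriccati}

In this section the partition is fixed. We gather the coefficients of \cite[Section~3.1]{BT} into one block matrix, using the standard device of appending to the state a coordinate equal to $1$.

\subsection{Block notation}

For $i=0,\dots,N-1$ and $t\in[s_i,s_{i+1}]$, set $Z_i(t):=Z(t,s_i)$ and
$$ \Gamma_i(t):=\int_{s_i}^tZ(t,s)B(s)\,ds,\qquad\gamma_i(t):=\int_{s_i}^tZ(t,s)\omega(s)\,ds. $$
A bar denotes the value at $t=s_{i+1}$. Let $\Omega_i:=\bar\gamma_i$ for $i<N-1$ and $\Omega_{N-1}:=\bar\gamma_{N-1}-q_b$. We use three matrices acting on $\R^m\times\R^n\times\R$:
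$$ X_i:=\begin{pmatrix}\Gamma_i&Z_i&\gamma_i-x\end{pmatrix},\quad
D:=\begin{pmatrix}\mathrm{Id}_m&0&-v\end{pmatrix},\quad
\Phi_i:=\begin{pmatrix}\bar\Gamma_i&\bar Z_i&\Omega_i\\0&0&1\end{pmatrix}. $$
Starting from $\cK_N:=\left(\begin{smallmatrix}S&0\\0&0\end{smallmatrix}\right)\in\R^{n+1,n+1}$, define for $i=N-1,\dots,0$ the symmetric matrices
\begin{align}
\cM_i=\begin{pmatrix}T_i&P_i&H_i\\P_i^\top&Q_i&G_i\\H_i^\top&G_i^\top&F_i\end{pmatrix}
&:=\Phi_i^\top\cK_{i+1}\Phi_i+\int_{I_i}\big(X_i^\top WX_i+D^\top RD\big),\label{eqM}\\
\cK_i=\begin{pmatrix}K_i&J_i\\J_i^\top&Y_i\end{pmatrix}
&:=\begin{pmatrix}Q_i&G_i\\G_i^\top&F_i\end{pmatrix}-\begin{pmatrix}P_i^\top\\H_i^\top\end{pmatrix}T_i^{-1}\begin{pmatrix}P_i&H_i\end{pmatrix}.\label{eqK}
\end{align}
The invertibility of $T_i$ is part of Theorem~\ref{thmriccati}.

\begin{remark}
With $(K_N,J_N,Y_N)=(S,0,0)$, the blocks of \eqref{eqM} are
\begin{align*}
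T_i&=\bar\Gamma_i^\top K_{i+1}\bar\Gamma_i+\textstyle\int_{I_i}(\Gamma_i^\top W\Gamma_i+R),\\
P_i&=\bar\Gamma_i^\top K_{i+1}\bar Z_i+\textstyle\int_{I_i}\Gamma_i^\top WZ_i,\\
Q_i&=\bar Z_i^\top K_{i+1}\bar Z_i+\textstyle\int_{I_i}Z_i^\top WZ_i,\\
H_i&=\bar\Gamma_i^\top(K_{i+1}\Omega_i+J_{i+1})+\textstyle\int_{I_i}\big(\Gamma_i^\top W(\gamma_i-x)-Rv\big),\\
G_i&=\bar Z_i^\top(K_{i+1}\Omega_i+J_{i+1})+\textstyle\int_{I_i}Z_i^\top W(\gamma_i-x),\\
F_i&=\langle K_{i+1}\Omega_i+2J_{i+1},\Omega_i\rangle+Y_{i+1}+\textstyle\int_{I_i}\big(\langle W(\gamma_i-x),\gamma_i-x\rangle+\langle Rv,v\rangle\big).
\end{align*}
These quantities, and $K_i$, $J_i$, $Y_i$, are those denoted by the same letters in \cite{BT}.
\end{remark}

\subsection{Closed-loop formula}

\begin{theorem}\label{thmriccati}
Under {\rm(H)}, every $T_i$ is positive-definite and every $\cK_i$ is positive-semidefinite. The value $U^*_{h,i}$ of $u_h^*$ on $I_i$ is
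$$ U^*_{h,i}=-T_i^{-1}\big(P_i\,q(s_i,u_h^*)+H_i\big),\qquad i=0,\dots,N-1, $$
and $\CC(u_h^*)=\frac12\langle K_0q_a,q_a\rangle+\langle J_0,q_a\rangle+\frac12Y_0$.
\end{theorem}

The proof is in Section~\ref{secproofriccati}. Since $q(s_{i+1},u_h^*)=\bar Z_i\,q(s_i,u_h^*)+\bar\Gamma_iU^*_{h,i}+\bar\gamma_i$, the optimal values can be computed one after the other from $q_a$, as in \cite[Corollary~1]{BT}.

\section{Proofs}

\subsection{Proof of Proposition~\ref{propsquare}}\label{secproofprop}

Let $u,w\in\LL^2$ and $q=q(\cdot,u)$. Expanding the cost with \eqref{eqy} gives
\begin{equation}\label{eqexpand}
\CC(u+w)=\CC(u)+\lambda_u(w)+\tfrac12[w,w],
\end{equation}
where
$$ \lambda_u(w):=\big\langle S(q(b)-q_b),y_w(b)\big\rangle+\int_a^b\Big(\big\langle W(q-x),y_w\big\rangle+\big\langle R(u-v),w\big\rangle\Big). $$
The linear form $\lambda_u$ is bounded on $\LL^2$, because $W(q-x)$ is integrable, $R(u-v)$ is square-integrable and $\|y_w\|_\infty\le\max|Z|\,\|B\|_2\|w\|_2$. By the Riesz representation theorem, $\lambda_0=-[u^*,\cdot\,]$ for some $u^*\in\LL^2$. Then \eqref{eqexpand} with $u=0$ reads
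$$ \CC(w)=\CC(0)-\tfrac12[u^*,u^*]+\tfrac12[w-u^*,w-u^*], $$
which proves \eqref{eqsquare}.

Comparing \eqref{eqsquare} with \eqref{eqexpand} at $u=u^*$ shows that $\lambda_{u^*}=0$. Inserting the definition of $y_w$ and applying the Fubini theorem, we get $\int_a^b\langle R(u^*-v)-B^\top p,w\rangle=0$ for all $w\in\LL^2$, where, with $q=q(\cdot,u^*)$,
$$ p(s):=-Z(b,s)^\top S\big(q(b)-q_b\big)-\int_s^bZ(t,s)^\top W(t)\big(q(t)-x(t)\big)\,dt. $$
Hence $u^*$ coincides almost everywhere with the continuous function $v+R^{-1}B^\top p$. \qed

\subsection{Proof of Proposition~\ref{propmeas}}\label{secproofmeas}

Under the new assumptions $Z$ and the states are still continuous, and $\CC(u)$, $\mu$ and $\Lambda$ are finite. So \eqref{eqy}, \eqref{eqk} and \eqref{eqequiv} hold, and the first paragraph of Section~\ref{secproofprop} applies unchanged and gives \eqref{eqsquare}. The minimizers therefore exist and are unique, and $u_h^*$ is the projection of $u^*$. Fix a representative of $u^*$. The derivations of \eqref{eqcea}, of \eqref{eqkey} and of the two inequalities in Remark~\ref{remcost} use nothing else.

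Let $\dist$ be the distance for $\|\cdot\|_2$. If $g$ is continuous on $[a,b]$, then $\dist(g,\E_h)\to0$ as $\|h\|\to0$, by uniform continuity. Such functions are dense in $\LL^2$, and $\dist(u^*,\E_h)\le\|u^*-g\|_2+\dist(g,\E_h)$. Hence $\dist(u^*,\E_h)\to0$, and $\|e\|_2\to0$ by \eqref{eqcea}. The costs and the states converge by Remark~\ref{remcost}.

Recall that $t\in(a,b)$ is a Lebesgue point of an integrable function $f$ if $\frac1r\int_{t-r}^{t+r}|f(s)-f(t)|\,ds\to0$ as $r\to0^+$, and that almost every $t$ has this property. Let $t$ be a Lebesgue point of $u^*$ and of $B$. The interval $I_i$ containing $t$ lies in $[t-h_i,t+h_i]$. Thus, as $\|h\|\to0$, the first term on the right of \eqref{eqkey} tends to $0$ and $\frac1{h_i}\int_{I_i}|B|\to|B(t)|$. Since $\|e\|_2\to0$, we conclude that $e(t)\to0$. \qed

\subsection{Proof of Theorem~\ref{thmriccati}}\label{secproofriccati}

Suppose that $\cK_{i+1}$ is positive-semidefinite, as $\cK_N$ is. By \eqref{eqM}, so are $\cM_i$ and $T_i-\int_{I_i}R$. Hence $T_i$ is positive-definite and $\cK_i$ is well defined. For $\xi=(U,\eta)\in\R^m\times\R^{n+1}$, definition \eqref{eqK} gives
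\begin{equation}\label{eqschur}
\langle\cM_i\xi,\xi\rangle=\langle\cK_i\eta,\eta\rangle+\langle T_id,d\rangle,\qquad d:=U+T_i^{-1}\begin{pmatrix}P_i&H_i\end{pmatrix}\eta.
\end{equation}
Choosing $U$ so that $d=0$ shows that $\cK_i$ is positive-semidefinite. The first assertion follows by backward induction.

Let $u=\sum_iU_i\mathbf 1_{I_i}\in\E_h$ and $q=q(\cdot,u)$. Set $\eta_i:=(q(s_i),1)$ and $\xi_i:=(U_i,\eta_i)$ for $i<N$, and $\eta_N:=(q(b)-q_b,1)$. We have $u-v=D\xi_i$ on $I_i$, and the Duhamel formula gives $q-x=X_i\xi_i$ on $I_i$ and $\eta_{i+1}=\Phi_i\xi_i$. Computing $\langle\cM_i\xi_i,\xi_i\rangle$ from \eqref{eqM} and from \eqref{eqschur}, we obtain
\begin{multline*}
\langle\cK_{i+1}\eta_{i+1},\eta_{i+1}\rangle+\int_{I_i}\Big(\langle W(q-x),q-x\rangle+\langle R(u-v),u-v\rangle\Big)\\
=\langle\cK_i\eta_i,\eta_i\rangle+\langle T_id_i,d_i\rangle,
\end{multline*}
where $d_i:=U_i+T_i^{-1}(P_iq(s_i)+H_i)$. Since $\langle\cK_N\eta_N,\eta_N\rangle$ is twice the terminal cost, summing over $i$ yields
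$$ 2\,\CC(u)=\langle K_0q_a,q_a\rangle+2\langle J_0,q_a\rangle+Y_0+\sum_{i=0}^{N-1}\langle T_id_i,d_i\rangle. $$
The state $q(s_i)$ depends only on $U_0,\dots,U_{i-1}$, so exactly one $u\in\E_h$ makes all the $d_i$ vanish. As the $T_i$ are positive-definite, this control is $u_h^*$, and both formulas follow. \qed

\section{Conclusion}

For the LQOCPs of \cite{BT}, the convergence of optimal sampled-data controls follows from one orthogonality relation, tested on one sampling interval. The resulting inequality \eqref{eqkey} gives the exact order of the uniform error under (H), and almost everywhere convergence under the assumptions of Proposition~\ref{propmeas}.

The argument uses that the cost is quadratic in the control and that the admissible controls form a vector space. It does not cover nonlinear dynamics, or constraints on the control values or on the final state. For these we refer to \cite{BTnonlinear}.

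\begin{thebibliography}{99}

\bibitem{astrom}
K.~J. \AA str\"om, \emph{Introduction to Stochastic Control Theory}, Academic Press, 1970.

\bibitem{atkinson}
K.~E. Atkinson, \emph{The Numerical Solution of Integral Equations of the Second Kind}, Cambridge University Press, 1997.

\bibitem{bini}
E.~Bini and G.~Buttazzo, The optimal sampling pattern for linear control systems, \emph{IEEE Trans. Automat. Control} 59 (2014), 78--90.

\bibitem{bosarge}
W.~E. Bosarge, Jr. and O.~G. Johnson, Error bounds of high order accuracy for the state regulator problem via piecewise polynomial approximations, \emph{SIAM J. Control} 9 (1971), 15--28.

\bibitem{BTpmp}
L.~Bourdin and E.~Tr\'elat, Optimal sampled-data control, and generalizations on time scales, \emph{Math. Control Relat. Fields} 6 (2016), 53--94. arXiv:1501.07361.

\bibitem{BT}
L.~Bourdin and E.~Tr\'elat, Linear-quadratic optimal sampled-data control problems: convergence result and Riccati theory, \emph{Automatica} 79 (2017), 273--281. Statement numbers refer to arXiv:1604.06350.

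\bibitem{BTriccati}
L.~Bourdin and E.~Tr\'elat, Unified Riccati theory for optimal permanent and sampled-data control problems in finite and infinite time horizons, \emph{SIAM J. Control Optim.} 59 (2021), 489--508. arXiv:2002.04246.

\bibitem{BTnonlinear}
L.~Bourdin and E.~Tr\'elat, Convergence in nonlinear optimal sampled-data control problems, arXiv:2302.02965, 2023.

\bibitem{cea}
J.~C\'ea, Approximation variationnelle des probl\`emes aux limites, \emph{Ann. Inst. Fourier} 14 (1964), 345--444.

\bibitem{graham}
I.~G. Graham, Galerkin methods for second kind integral equations with singularities, \emph{Math. Comp.} 39 (1982), 519--533.

\bibitem{kalman}
R.~E. Kalman and R.~W. Koepcke, Optimal synthesis of linear sampling control systems using generalized performance indexes, \emph{Trans. ASME} 80 (1958), 1820--1826.

\bibitem{lee}
E.~B. Lee and L.~Markus, \emph{Foundations of Optimal Control Theory}, Wiley, 1967.

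\bibitem{meyer}
C.~Meyer and A.~R\"osch, Superconvergence properties of optimal control problems, \emph{SIAM J. Control Optim.} 43 (2004), 970--985.

\bibitem{sirisena}
H.~R. Sirisena and F.~S. Chou, Convergence of the control parameterization Ritz method for nonlinear optimal control problems, \emph{J. Optim. Theory Appl.} 29 (1979), 369--382.

\bibitem{TWZ}
E.~Tr\'elat, L.~Wang and Y.~Zhang, Impulse and sampled-data optimal control of heat equations, and error estimates, \emph{SIAM J. Control Optim.} 54 (2016), 2787--2819. arXiv:1509.05932.

\end{thebibliography}

\end{document}
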